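# On the Number of Communication Rounds After Which Federated Learning Overfits

Claude

*Autonomous unpublished manuscript*

## Abstract

Each round of federated learning lets the shared model absorb more of the training data. We determine how fast this can make it overfit. Consider $K$ clients that run arbitrary non-expansive local algorithms on a bounded model set and keep each batch of data for $b$ rounds. For Lipschitz losses, we prove that the worst-case generalization gap has order $\min\{b/K,\sqrt b/K^{3/4},1\}$, whatever the amount of local data or computation. Overfitting therefore takes $K^{3/2}$ rounds, although the usual stability argument becomes vacuous after $K$. FedAvg and FedProx attain this threshold on convex problems. Correcting client drift by ADMM lowers it to $K^{3/4}$, and sampling $m$ clients per round changes it to $K\min\{m,\sqrt K\}$. We also determine the worst-case gap for smooth losses on Markovian streams, and the worst-case excess population risk when local problems are solved exactly. All rates are tight up to universal constants.

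## 1. Introduction

Federated learning (FL) alternates local training with averaging at a server (McMahan et al., 2017). Several studies report that the generalization gap of the aggregated model grows with the number of rounds $R$ (Chor et al., 2023; Sefidgaran et al., 2024). Kavian et al. (2026) extend this observation to streaming next-token prediction. With $K$ clients, each collecting $N$ trajectories of length $T$ and mixing time $\tau$, their margin bounds scale as $\sqrt{\tau R/(K^2NT)}$.

This leaves three questions open. First, that theory discards each batch after one round, whereas the accompanying experiments train on fixed client shards. When data are reused, a client receives a model that already depends on its own data, and the cost of this feedback is unknown. Second, an upper bound does not show that communication causes overfitting. Third, as Kavian et al. caution, a smaller gap need not give a smaller population risk.

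We answer these questions under two of their assumptions: the models are bounded, and the local updates are non-expansive in their initialization. Each batch is kept for $b$ rounds, so $b=1$ is streaming FL and $b=R$ is classical FL. Define

$$
\psi(b)=\min\Big\{\frac bK,\ \frac{\sqrt b}{K^{3/4}},\ 1\Big\}.
$$

For $R\ge2$, the worst-case expected gap is

$$
\Theta\big(\psi(b)\big)\ \text{ for Lipschitz losses},\qquad
\Theta\Big(\psi(b)\sqrt{\frac{\tau R}{bNT}}+\psi(b)^2\Big)\ \text{ for smooth losses}.
\tag{1}
$$

The main conclusions are the following.

- *The overfitting time.* On fixed data, averaging protects the model for $K^{3/2}$ rounds, however long the clients train locally. Standard algorithms can overfit at that time, however large the local datasets are.
- *A converse.* Every suitably bounded function of the data that changes by at most a small multiple of $\psi(b)\sqrt i$ when $i$ batches are replaced is computed by some non-expansive federated algorithm.
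- *The price of drift correction.* For federated ADMM the worst-case gap is $\Theta(\psi(R^2))$.
- *The population risk.* For convex losses and exact local solves, the worst-case excess risk of FedProx has order $\sqrt{\tau/(NT)}+K^{-1/2}+\sqrt R/K^{3/4}$, capped at one.

## 2. Related Prior Art

The benefit of averaging for generalization was studied by Barnes et al. (2022) and Sefidgaran et al. (2022). Sefidgaran et al. (2024) and Kavian et al. (2026) treat multiple rounds through rate-distortion arguments. Their proofs use the independence of the current batch from the incoming model, which fails when data are reused.

Algorithmic stability does cover reuse (Bousquet and Elisseeff, 2002; Hardt et al., 2016; Lei and Ying, 2020). Sun et al. (2023) and Lei et al. (2023) apply it to federated algorithms, with bounds that grow with the accumulated local step size. Applied to whole clients, the argument of Hardt et al. gives $O(b/K)$. This is the first branch of $\psi$; the improvement for $b>\sqrt K$ is the new part. Without a bound on the iterates, linear growth is attained (Zhang et al., 2023).

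The closest lower bound is due to Burla and Livni (2026). For centralized projected gradient descent on $n$ samples of a non-smooth loss, with total step size $t$, they prove an excess risk of $\Omega(\sqrt{t/n^{3/2}})$, without a matching upper bound. The construction for our Theorem 5 adapts their idea of a convex link from an encoding of the sample to a bad direction. The loss that penalizes that direction follows Shalev-Shwartz et al. (2010) and Feldman (2016).

Lemma 1 is a Hilbert-space form of a second-moment estimate familiar from stability theory (Feldman and Vondrák, 2018; Bousquet et al., 2020). We use it inside the dynamics, where it cancels against the disagreement removed by averaging.

## 3. Notation and Problem Setup

### 3.1 Notation

Norms are Euclidean, and $[n]=\{1,\dots,n\}$. The model set $\mathcal W$ is compact, convex and contained in the ball of radius $C$. We assume $K\ge3$. The symbols $c,c'$ and the notation $\Theta$ involve only positive universal constants.

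### 3.2 Data Generation Process

A trajectory of client $k$ is a Markov chain $(Z_1,\dots,Z_T)$ with law $\mu_k$, which need not be stationary or time-homogeneous. For next-token prediction with memory $\rho$, take $Z_t$ to be the current token together with its $\rho$ predecessors. We say that the mixing time is at most $\tau$ if, for all clients, all $i\le T-\tau$ and all states $z,z'$,

$$
d_{\rm TV}\big(\mathbb P(Z_{i+\tau}\in\cdot\mid Z_i=z),\ \mathbb P(Z_{i+\tau}\in\cdot\mid Z_i=z')\big)\le\tfrac12 .
$$

The loss of a trajectory is $\frac1T\sum_t\ell(w;Z_t)$. Each $\ell(\cdot;z)$ is $L$-Lipschitz on a neighborhood of $\mathcal W$. It is *$\beta$-smooth* if, in addition, its gradient is $\beta$-Lipschitz.

### 3.3 FL with Data Reuse

The $R$ rounds form $J=R/b$ phases of $b$ rounds. In phase $e$, client $k$ holds a batch $S_{k,e}$ of $N/J$ trajectories. All trajectories are independent. Starting from a fixed $\overline W^{(0)}\in\mathcal W$, round $r$ of phase $e$ computes

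$$
W_k^{(r)}=\mathcal A_{k,r}\big(S_{k,e},\overline W^{(r-1)}\big),\qquad
\overline W^{(r)}=\frac1K\sum_kW_k^{(r)} .
$$

The local algorithms may use random seeds independent of the data.

**Assumption 1.** For every batch and seed, $\mathcal A_{k,r}$ is a non-expansive (1-Lipschitz) map from $\mathcal W$ to $\mathcal W$.

This is the contraction assumption of Kavian et al. with factor one. We do not need their first-order expansion or their condition that $K$ be large. The assumption holds for *FedAvg* with any number of projected (stochastic) gradient steps of size at most $2/\beta$ on a convex $\beta$-smooth surrogate.

For $b=R$, let $\hat{\mathcal L}_k$ be the empirical risk of client $k$. For a convex loss, put

$$
\operatorname{prox}_k(w)=\arg\min_{v\in\mathcal W}\ \eta\hat{\mathcal L}_k(v)+\tfrac12\|v-w\|^2 .
$$

The limit $\eta=\infty$ returns the minimizer of $\hat{\mathcal L}_k$ nearest to $w$. *FedProx* (Li et al., 2020) uses $\mathcal A_{k,r}=\operatorname{prox}_k$ and satisfies Assumption 1.

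*FedADMM* is consensus ADMM (Boyd et al., 2011), the prototype of primal-dual drift correction. It keeps a dual variable at each client, so Assumption 1 does not cover it:

$$
W_k^{(r)}=\operatorname{prox}_k\big(\overline W^{(r-1)}-\Lambda_k^{(r-1)}\big),\qquad
\Lambda_k^{(r)}=\Lambda_k^{(r-1)}+W_k^{(r)}-\overline W^{(r)},\qquad \Lambda_k^{(0)}=0 .
$$

### 3.4 Generalization Gap

Let $\mathcal L_k$ be the population risk of client $k$, let $\mathcal L=\frac1K\sum_k\mathcal L_k$, and let $\hat{\mathcal L}_{k,e}$ be the empirical risk on $S_{k,e}$. Write $\mathbb E_{k,e}$ for integration over $S_{k,e}$ alone. The gap and the stability of the final model are

$$
\operatorname{gen}=\frac1{KJ}\sum_{k,e}\big(\mathcal L_k-\hat{\mathcal L}_{k,e}\big)\big(\overline W^{(R)}\big),\qquad
\operatorname{stab}^2=\frac1{KJ}\sum_{k,e}\mathbb E\big\|\overline W^{(R)}-\mathbb E_{k,e}\overline W^{(R)}\big\|^2 .
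$$

The excess risk is $\mathbb E\mathcal L(\overline W^{(R)})-\min_{\mathcal W}\mathcal L$.

A *worst-case* quantity is a supremum over dimensions, model sets, initial models, losses and data laws, with $C=L=\beta=1$. If no algorithm is named, it also ranges over all algorithms satisfying Assumption 1. In lower bounds, $\tau$ divides $T$.

## 4. Bounds on the Generalization Gap

### 4.1 Stability bound

**Theorem 1.** *Under Assumption 1, $\operatorname{stab}\le4C\psi(b)$.*

The proof is in Appendix B.

*Proof sketch.* We track the sum over clients of the squared sensitivities of the model. It grows only when a client's deviation from the average is aligned with that client's past influence on the model. If the deviations depend little on other clients' data, their effects are nearly orthogonal, and the sum grows by $O(C^2/\sqrt K)$ per round. If they depend strongly on other clients' data, averaging removes more sensitivity than the alignment adds.

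### 4.2 A converse

Call a batch *usable* unless $b=1$ and it belongs to the last round. Let $d_H(\mathbf s,\mathbf s')$ count the usable batches in which two datasets differ.

**Theorem 2.** *Let the state space be finite and $R\ge2$. Suppose that $\varphi$ maps datasets into a Euclidean unit ball and satisfies*

$$
\|\varphi(\mathbf s)-\varphi(\mathbf s')\|^2\le\min\big\{1,\ \tfrac18\psi(b)^2d_H(\mathbf s,\mathbf s')\big\}.
\tag{2}
$$

*Then some algorithm satisfying Assumption 1, on the ball of radius 3 in a larger space, has final model $\varphi(\mathbf s)$ on every dataset $\mathbf s$.*

The proof is in Appendix C.

### 4.3 The worst-case gap

**Theorem 3.** *Under Assumption 1, $|\mathbb E\operatorname{gen}|\le8LC\psi(b)$. If the loss is $\beta$-smooth, then also*

$$
|\mathbb E\operatorname{gen}|\le12LC\,\psi(b)\sqrt{\frac{\tau R}{bNT}}+16\beta C^2\psi(b)^2 .
$$

*For $R\ge2$, the worst-case expected gaps have the orders in (1). The lower bounds hold with convex losses and identically distributed clients.*

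The upper bounds require neither convexity nor identical clients. The proof is in Appendix D.

## 5. Generalization Bounds for Standard Algorithms

In this section $b=R$.

### 5.1 Drift-corrected training

**Theorem 4.** *For a convex loss and any $\eta\in(0,\infty]$, FedADMM satisfies $\operatorname{stab}\le8C\psi(R^2)$ and $|\mathbb E\operatorname{gen}|\le16LC\psi(R^2)$.*

The proof is in Appendix E.

### 5.2 Matching lower bounds

The algorithms of Theorem 2 are built to memorize. Ordinary algorithms can do so at the same speed.

**Theorem 5.** *Let $R\ge2$ and $n=NT/\tau$. In each case below there is a convex problem, with $C=L=1$ and identical clients, on which both $\mathbb E\operatorname{gen}$ and the excess risk are at least the stated value.*

1. *FedProx with any $\eta\in[c'n^{3/2},\infty]$: the value is $c\,\psi(R)$.*
2. *FedADMM with any $\eta\in[c'Rn^{3/2},\infty]$: the value is $c\,\psi(R^2)$.*
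3. *FedAvg on a 1-smooth loss, with $M$ local full-batch projected gradient steps of size $\eta$ and $\eta M\ge c'n^{3/2}$: the value is $c\,\psi(R)^2$.*

The proof is in Appendix F.

*Proof sketch.* Local training raises a coordinate that identifies the client's batch. Once the sum of these $K$ coordinates reaches a budget, further progress is possible only along a coordinate indexed by the whole dataset. That coordinate costs nothing on the training data and is penalized on fresh data.

### 5.3 Population risk

**Theorem 6.** *Let the loss be convex and let all $\mu_k$ be equal. Put $H=R$ under Assumption 1 and $H=R^2$ for FedADMM. Then*

$$
\mathbb E\mathcal L\big(\overline W^{(R)}\big)\le\frac1K\sum_k\mathbb E\hat{\mathcal L}_k\big(W_k^{(R)}\big)
+LC\Big(6\sqrt{\frac\tau{NT}}+\frac1{\sqrt K}+\frac{3\sqrt H}{K^{3/4}}\Big).
\tag{3}
$$

*For FedProx and FedADMM with $\eta=\infty$, and every $R\ge1$, the worst-case excess risk over such problems is*

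$$
\Theta\Big(\min\Big\{1,\ \sqrt{\frac\tau{NT}}+\frac1{\sqrt K}+\frac{\sqrt H}{K^{3/4}}\Big\}\Big).
$$

The right side of (3) contains only the training losses of the local models, each of which may overfit completely. The proof is in Appendix G.

## 6. Application

### 6.1 Advantage of distributed processing

In high dimension, the minimizer of the pooled empirical risk can have constant excess risk (Shalev-Shwartz et al., 2010; Feldman, 2016). By Theorem 6, repeated averaging of nearest local minimizers has vanishing excess risk whenever $NT\gg\tau$ and $R\ll K^{3/2}$. Relative to centralized empirical risk minimization, the distributed advantage thus extends to the worst-case population risk.

### 6.2 Effect of communication

In the examples of Theorem 5, with probability arbitrarily close to one, the model is a population minimizer after the first round. Its entire excess risk comes from later rounds.

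A small contraction prevents this. If the local maps are $q$-Lipschitz with $q<1$, the first term on the right of (4) in Appendix B gains a factor $q^2$. Then (3) holds with $H=1/(1-q^2)$. Shrinking each broadcast toward $\overline W^{(0)}$ by the factor $1-K^{-1/2}$ therefore keeps the last term of (3) below $3LC/\sqrt K$ for all $R$.

### 6.3 Effect of memory and context

For $b=1$, the first smooth term in (1) is $\sqrt{\tau R/(K^2NT)}$, the scaling obtained by Kavian et al. The term $\psi(b)^2$ is reduced neither by more data nor by faster mixing. For heterogeneous clients, the proof of Theorem 3 allows $\tau$ to be replaced by the average of their mixing times. For linear next-token prediction under cross-entropy, the theorem applies with $L=\sqrt{2\rho}$ and $\beta=\rho/2$.

Our lower bounds use general convex losses in exponential dimension. They do not exclude better bounds for a particular architecture.

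### 6.4 Effect of partial participation

Let $b=R$. Suppose that each round averages over a fresh uniformly random cohort of $m$ clients. The local maps may depend on earlier cohorts.

**Theorem 7.** *For $R\ge2$, the worst-case expected gap for Lipschitz losses is*

$$
\Theta\Big(\min\Big\{\frac RK,\ \sqrt{\frac R{K\min\{m,\sqrt K\}}},\ 1\Big\}\Big).
$$

Cohorts of size $\sqrt K$ thus give the same protection as full participation. The proof is in Appendix H.

## References

- L. P. Barnes, A. Dytso, and H. V. Poor. Improved information theoretic generalization bounds for distributed and federated learning. *ISIT*, 2022.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 2011.
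- T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
- R. Chor, M. Sefidgaran, and A. Zaidi. More communication does not result in smaller generalization error in federated learning. *ISIT*, 2023.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- M. Kavian, M. Sefidgaran, Y. Attia El Hili, M. Tiomoko, and A. Zaidi. On the generalization gap of streaming federated learning with Markovian data. arXiv:2610.38686, 2026.
- M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 1934.
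- Y. Lei, T. Sun, and M. Liu. Minibatch and local SGD: Algorithmic stability and linear speedup in generalization. arXiv:2310.01139, 2023.
- Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. *ICML*, 2020.
- T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith. Federated optimization in heterogeneous networks. *MLSys*, 2020.
- B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- M. Sefidgaran, R. Chor, and A. Zaidi. Rate-distortion theoretic bounds on generalization error for distributed learning. *NeurIPS*, 2022.
- M. Sefidgaran, R. Chor, A. Zaidi, and Y. Wan. Lessons from generalization error analysis of federated learning: You may communicate less often! *ICML*, 2024.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
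- Z. Sun, X. Niu, and E. Wei. Understanding generalization of federated learning via stability: Heterogeneity matters. arXiv:2306.03824, 2023.
- P. Zhang, J. Teng, and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.

# Appendices

Appendix A collects the tools. Appendices B–H prove Theorems 1–7 in order.

## A. Preliminaries

Let $S_1,\dots,S_K$ be independent. For vector-valued functions of them, write $\langle f,g\rangle_2=\mathbb E\langle f,g\rangle$, with norm $\|\cdot\|_2$. Let $\mathbb E_k$ integrate out $S_k$, and put $\Delta_k=\mathrm{Id}-\mathbb E_k$. The $\Delta_k$ are commuting orthogonal projections. If $f^{[k]}$ is $f$ with $S_k$ resampled, then

$$
\|\Delta_kf\|_2^2=\tfrac12\mathbb E\|f-f^{[k]}\|^2 .
$$

For a function $f$ and a family $D=(D_1,\dots,D_K)$, define

$$
I(f)=\sum_k\|\Delta_kf\|_2^2,\qquad
Q(D)=\sum_j\sum_{k\ne j}\|\Delta_kD_j\|_2^2,\qquad
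\delta(D)=\sum_j\Delta_jD_j .
$$

The Efron–Stein inequality states that $\|f-\mathbb Ef\|_2^2\le I(f)$.

**Lemma 1.** $\|\delta(D)\|_2^2\le\sum_j\|D_j\|_2^2+Q(D)$.

*Proof.* Expand the square. The diagonal terms are at most $\|D_j\|_2^2$. For $j\ne k$,

$$
\langle\Delta_jD_j,\Delta_kD_k\rangle_2=\langle\Delta_j\Delta_kD_j,\Delta_j\Delta_kD_k\rangle_2
\le\tfrac12\|\Delta_kD_j\|_2^2+\tfrac12\|\Delta_jD_k\|_2^2 .\qquad\blacksquare
$$

**Lemma 2.** *If $\sum_jD_j=0$ and $Y_j=W+D_j$, then*

$$
(K-1)I(W)+Q(D)\le Q(Y)+2\|W-\mathbb EW\|_2\Big(\sum_j\|D_j\|_2^2+Q(D)\Big)^{1/2}.
$$

*Proof.* Since $\sum_{j\ne k}D_j=-D_k$, expanding the squares gives

$$
Q(Y)=(K-1)I(W)+Q(D)-2\sum_k\langle\Delta_kW,D_k\rangle_2 .
$$

The last sum equals $\langle W-\mathbb EW,\delta(D)\rangle_2$. Apply Cauchy–Schwarz and Lemma 1. ∎

**Lemma 3.** *If $\|g(z)\|\le L$ for all $z$, the average $\hat g$ of $g$ over a batch satisfies $\mathbb E\|\hat g-\mathbb E\hat g\|^2\le8\tau L^2J/(NT)$.*

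*Proof.* Total-variation contraction coefficients are submultiplicative. Hence, for $s<t$,

$$
\|\mathbb E[g(Z_t)\mid Z_s]-\mathbb Eg(Z_t)\|\le2L\cdot2^{-\lfloor(t-s)/\tau\rfloor}.
$$

The covariance of $g(Z_s)$ and $g(Z_t)$ is at most $L$ times this bound. So $\sum_tg(Z_t)$ has variance at most $TL^2(1+4(2\tau-1))\le8\tau TL^2$. Divide by $T^2$ and average over $N/J$ independent trajectories. ∎

**Data for the lower bounds.** Each trajectory consists of $T/\tau$ segments. Each segment repeats $\tau$ times a fresh uniform token from $[d]$. This chain has mixing time at most $\tau$, and a batch contains $n=NT/(J\tau)$ independent tokens. We choose $d$ last, and $o(1)$ refers to $d\to\infty$.

The constructions have $C\le3$, $L\le4$ and, when smooth, $\beta\le1$. Rescaling the model and the loss to $C=L=\beta=1$ changes risks and step sizes by universal factors.

## B. Proof of Theorem 1

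Fix a phase $e$. Condition on the seeds and on all batches of the other phases, and write $S_k=S_{k,e}$. Put

$$
I_r=I\big(\overline W^{(r)}\big),\qquad
v_r=\big\|\overline W^{(r)}-\mathbb E\overline W^{(r)}\big\|_2\le\min\{C,\sqrt{I_r}\}.
$$

Before the phase begins, $I_r=0$.

Let $r$ be a round of the phase, and set $Y_j=W_j^{(r)}$ and $D_j=Y_j-\overline W^{(r)}$. For $k\ne j$, resampling $S_k$ changes only the initialization of client $j$. Assumption 1 therefore gives

$$
\|\Delta_kY_j\|_2\le\|\Delta_k\overline W^{(r-1)}\|_2,\qquad\text{so}\qquad Q(Y)\le(K-1)I_{r-1}.
$$

Also, $\sum_j\|D_j\|^2\le\sum_j\|Y_j\|^2\le KC^2$. Apply Lemma 2, together with $v_r\le C$ and

$$
\sqrt{KC^2+Q(D)}\le C\sqrt K+\frac{Q(D)}{2C\sqrt K}.
$$

This yields

$$
(K-1)I_r\le(K-1)I_{r-1}+2C\sqrt K\,v_r-\big(1-K^{-1/2}\big)Q(D).
\tag{4}
$$

Drop the last term and sum over the phase. The largest value $I_*$ of $I_r$ during the phase satisfies

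$$
(K-1)I_*\le2bC\sqrt K\min\{C,\sqrt{I_*}\}.
\tag{5}
$$

As $K-1\ge K/2$, this gives both $I_*/K\le4C^2b/K^{3/2}$ and $I_*/K\le16C^2b^2/K^2$. Trivially $I_*/K\le C^2$. Hence $I_*/K\le16C^2\psi(b)^2$.

Under our conditioning, the rounds after the phase apply a fixed non-expansive map, so $I_R\le I_*$. Remove the conditioning and average over $e$. ∎

## C. Proof of Theorem 2

We use Kirszbraun's theorem (1934): a non-expansive map from a subset of a Euclidean space into a Euclidean space extends to a non-expansive map on the whole space.

Take orthonormal vectors $\mathbf e_{k,e,s}$, one for each client, phase and batch value. Put $x_e(\mathbf s)=\sum_k\mathbf e_{k,e,s_{k,e}}$. If two datasets differ in $d_e$ batches of phase $e$, then $\|x_e(\mathbf s)-x_e(\mathbf s')\|^2=2d_e$.

For $\varepsilon\in[0,\infty)^J$, the function $\exp(-\sum_e\varepsilon_ed_e)$ is a Gaussian kernel, and so it is positive semidefinite. Hence there are unit vectors $g_\varepsilon(\mathbf s)$, in a space of dimension equal to the number of datasets, with

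$$
\|g_\varepsilon(\mathbf s)-g_\varepsilon(\mathbf s')\|^2=2-2\exp\Big(-\sum_e\varepsilon_ed_e\Big).
$$

For $0\le a'\le a$, let $\varepsilon'$ be $\varepsilon$ with $a^2-a'^2$ added to coordinate $e$. Define the *transfer*

$$
\big(a\,x_e(\mathbf s),g_\varepsilon(\mathbf s)\big)\longmapsto\big(a'x_e(\mathbf s),g_{\varepsilon'}(\mathbf s)\big).
$$

Squared distances fall by $2(a^2-a'^2)d_e$ in the first component. They rise by at most this amount in the second, because $2-2e^{-t}$ is 2-Lipschitz on $[0,\infty)$. The transfer is therefore well defined and non-expansive. We extend it to the whole space; the extension does not depend on the realized data.

Start from the constant model $(0,g_0)$. In each round $r<R$, client $k$ does the following.

1. It applies the transfer for the phase of round $r-1$. It takes $a'=0$ if a new phase begins, and $a'=\min\{a,K^{-1/2}\}$ otherwise. Round 1 skips this step.
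2. It adds the basis vector of its current batch to the first component.
3. It projects onto the ball of radius 3.

Each step is non-expansive. Along actual runs the vector has norm at most $\sqrt5$, so the projection does nothing. The broadcast keeps the form $(a\,x_e,g_\varepsilon)$, with $a=a'+1/K$.

Transfers preserve $a^2+\varepsilon_e$. In the $j$-th round of a phase, $a'=\min\{(j-1)/K,K^{-1/2}\}$, so this quantity increases by

$$
\frac{2a'}K+\frac1{K^2}\ge\frac{\min\{j,\sqrt K\}}{K^2}.
$$

After $i$ rounds of the phase, it is at least $i\min\{i,\sqrt K\}/(2K^2)\ge\psi(i)^2/2$. Each phase with usable batches has at least $b/2$ rounds before round $R$, and $\psi(b/2)\ge\psi(b)/2$.

In round $R$, every client applies the transfer with $a'=0$. It then holds $g_\varepsilon(\mathbf s)$, with $\varepsilon_e\ge\psi(b)^2/8$ for all usable phases. Since $2-2e^{-t}\ge\min\{1,t\}$, condition (2) makes $g_\varepsilon(\mathbf s)\mapsto\varphi(\mathbf s)$ well defined and non-expansive. Every client applies an extension of this map, followed by the projection. ∎

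## D. Proof of Theorem 3

**Upper bounds.** Fix $(k,e)$, and put $\Xi=\mathcal L_k-\hat{\mathcal L}_{k,e}$, $W=\overline W^{(R)}$ and $V=\mathbb E_{k,e}W$. The point $V$ lies in $\mathcal W$ and is independent of $S_{k,e}$, so $\mathbb E\,\Xi(V)=0$. Since $\Xi$ is $2L$-Lipschitz,

$$
|\mathbb E\,\Xi(W)|\le2L\,\mathbb E\|W-V\|.
\tag{6}
$$

In the smooth case $\Xi$ is $2\beta$-smooth, so

$$
|\mathbb E\,\Xi(W)|\le\|\nabla\Xi(V)\|_2\|W-V\|_2+\beta\|W-V\|_2^2 .
$$

Lemma 3, applied conditionally on $V$, gives $\|\nabla\Xi(V)\|_2^2\le8\tau L^2R/(bNT)$. Average over $(k,e)$, then use Cauchy–Schwarz and Theorem 1.

**Lower bounds.** Let $U\subseteq[d]$ be the set of tokens in the usable batches. At least half of the batches are usable, and $|U|/d=o(1)$. Write $\psi=\psi(b)$.

First take $\varphi=\frac\psi4\mathbf e_U$, where the basis is indexed by subsets of $[d]$. This satisfies (2), so Theorem 2 provides an algorithm that outputs it. Let $\Pi_z$ keep the coordinates indexed by sets not containing $z$. Then $\|\Pi_z\varphi\|=\frac\psi4\mathbf 1\{z\notin U\}$. The convex loss $\|\Pi_zw\|$ has gap at least $\psi/8-o(1)$. The convex smooth loss $\frac12\|\Pi_zw\|^2$ has gap at least $\psi^2/64-o(1)$.

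For the remaining term, put $t=\psi/(2\sqrt n)$ and $\varphi=\frac12\bigotimes_{z\in[d]}\phi_z$. Here $\phi_z=(\cos t,\sin t)$ for $z\in U$, and $\phi_z=(1,0)$ otherwise. Since $|U\triangle U'|\le2n\,d_H$,

$$
\|\varphi(\mathbf s)-\varphi(\mathbf s')\|^2=\tfrac12\big(1-(\cos t)^{|U\triangle U'|}\big)\le\min\big\{\tfrac12,\ \tfrac12nt^2d_H\big\},
$$

so (2) holds. Let $X_z$ swap the two coordinates of the $z$-th tensor factor. The loss $\frac14\langle w,(\mathrm{Id}-X_z)w\rangle$ is convex and 1-smooth. At $\varphi$ it equals $\frac1{16}(1-\mathbf 1\{z\in U\}\sin2t)$. Its gap is therefore at least $\psi/(64\sqrt n)-o(1)$, where $1/n=\tau R/(bNT)$. The larger of the two smooth examples gives the sum in (1), up to a constant. ∎

## E. Proof of Theorem 4

Use $I_r$ and $v_r$ from Appendix B, and put $\Phi_r=(K-1)I_r+Q(\Lambda^{(r)})$. By the definition of the dual update and the triangle inequality,

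$$
\sum_j\Lambda_j^{(r)}=0,\qquad\sum_j\|\Lambda_j^{(r)}\|^2\le Kr^2C^2 .
$$

Resample $S_k$, and fix $j\ne k$. Let $\alpha,\lambda,\omega$ be the resulting changes in $W_j^{(r)}$, $\Lambda_j^{(r-1)}$ and $\overline W^{(r-1)}$. Proximal maps and convex projections are firmly non-expansive, so $\|\alpha\|^2\le\langle\alpha,\omega-\lambda\rangle$. Consequently,

$$
\|\alpha+\lambda\|^2\le2\langle\alpha,\omega\rangle-\|\alpha\|^2+\|\lambda\|^2\le\|\omega\|^2+\|\lambda\|^2 .
$$

Thus the family $Y_j=W_j^{(r)}+\Lambda_j^{(r-1)}=\overline W^{(r)}+\Lambda_j^{(r)}$ has $Q(Y)\le\Phi_{r-1}$. Lemma 2 gives

$$
\Phi_r\le\Phi_{r-1}+2v_ru_r,\qquad u_r:=(Kr^2C^2+\Phi_r)^{1/2}.
$$

We show by induction that $u_r\le2rC\sqrt K$, starting from $u_0=0$. Since $v_r\le C$,

$$
u_r^2-2Cu_r\le u_{r-1}^2+(2r-1)KC^2\le(4r^2-6r+3)KC^2 .
$$

The function $u^2-2Cu$ increases for $u\ge C$. At $u=2rC\sqrt K$ it is at least $(4r^2-3r)KC^2$, which is at least the right side. This proves the claim.

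Summing the recursion now gives

$$
\max_{r\le R}\Phi_r\le4R^2C\sqrt K\,\max_{r\le R}v_r .
\tag{7}
$$

So (5) holds with $2R^2$ in place of $b$, and $\operatorname{stab}\le4C\psi(2R^2)\le8C\psi(R^2)$. The gap bound follows from (6). ∎

## F. Proof of Theorem 5

**The instance.** Put $\pi_r=r$ for FedADMM and $\pi_r=1$ otherwise. Define

$$
P=\sum_{r\le R}\pi_r,\qquad
\vartheta=\tfrac18\min\{P,\sqrt K\},\qquad
\gamma=\min\Big\{\sqrt{\frac\vartheta P},\ \frac{K-1}P\Big\},\qquad
\kappa=K-1+\gamma^2\le K .
$$

Let $B$ range over the $n$-subsets of $[d]$, and let $\Sigma$ range over collections of $K$ distinct such subsets. A model is $w=(u,y,x,h)$, with coordinates $u_z,y_B,x_B,h_\Sigma$. Let $\mathcal P$ be the convex hull of the vertices $(\mathbf 1_B/\sqrt n,\mathbf e_B)$; its diameter is at most 2. The set $\mathcal W$ is defined by $\|w\|\le3$, $(u,y)\in\mathcal P$, and

$$
x_B\ge2y_B-1\quad\text{for all }B,\qquad
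\sum_{B\in\Sigma}x_B\le1+\vartheta+\gamma h_\Sigma\quad\text{for all }\Sigma .
\tag{8}
$$

The initial model has uniform $y$, with $x=0$ and $h=0$. Let $\Pi_z$ keep the coordinates $h_\Sigma$ for which no member of $\Sigma$ contains $z$. The loss is $-u_z+\|\Pi_zh\|$ in cases 1 and 2, and $-u_z+\frac12\|\Pi_zh\|^2$ in case 3.

With probability $1-o(1)$, all $Kn$ tokens are distinct. The losses are bounded, so it suffices to work on this event. Let $B_k$ be the token set of client $k$, and put $\Sigma^*=\{B_1,\dots,B_K\}$.

**Step 1: a scalar recursion.** Set $a_0=s_0=\lambda_0=0$ and

$$
\begin{aligned}
p_r&=1-a_{r-1}+\lambda_{r-1},&
\omega_r&=\kappa^{-1}(Ka_{r-1}+p_r-1-\vartheta-\gamma s_{r-1})_+,\\
Ka_r&=Ka_{r-1}+p_r-(K-1)\omega_r,&
s_r&=s_{r-1}+\gamma\omega_r .
\end{aligned}
$$

Put $\lambda_r=\lambda_{r-1}+1-a_r$ for FedADMM and $\lambda_r=0$ otherwise. These definitions give

$$
Ka_r=\min\{Ka_{r-1}+p_r,\ 1+\vartheta+\gamma s_r\},\qquad
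Ka_r+\frac{K-1}\gamma s_r=\sum_{i\le r}p_i .
\tag{9}
$$

Suppose that $0\le a_i\le\frac12$ for $i<r$. Then $\pi_i/2\le p_i\le\pi_i$ for $i\le r$. The first identity in (9) gives $a_r\ge a_{r-1}$, and the second gives $s_r\le\gamma P/(K-1)$. Hence

$$
s_r\le1,\qquad\gamma s_r\le\frac\vartheta{K-1},\qquad Ka_r\le1+2\vartheta\le\frac K2 .
\tag{10}
$$

By induction, these statements hold for all $r\le R$.

Put $c_r=(Ka_r-1)/(K-1)$ for $r\ge1$. Since $Ka_1=1$, we have $0\le c_r\le1$. If $s_r>0$, some $\omega_i$ with $i\le r$ is positive, so $Ka_r\ge Ka_i\ge1+\vartheta$. In all cases, (10) gives

$$
c_r\ge\gamma s_r .
\tag{11}
$$

Finally, $p_1=1$ implies $\sum_{r\le R}p_r\ge(P+1)/2$. By (9) and $P\ge2$,

$$
s_R\ge\frac\gamma\kappa\Big(\frac{P-1}2-\vartheta\Big)\ge\frac{\gamma P}{8K}\ge\frac{\psi(P)}{23}.
\tag{12}
$$

**Step 2: the claimed iterates.** We prove by induction that in round $r$, client $k$ returns the following point $w^\circ$:

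- $(u,y)$ is the vertex of $B_k$;
- $x_{B_k}=1$, and $x_{B_j}=c_r$ for $j\ne k$;
- $h_{\Sigma^*}=s_r$, and all remaining coordinates of $x$ and $h$ vanish.

By the induction hypothesis, the client's input $w_0$, which includes the dual shift in FedADMM, has

$$
x_{B_k}=a_{r-1}-\lambda_{r-1},\qquad
x_{B_j}=\bar c:=a_{r-1}+\frac{\lambda_{r-1}}{K-1}\ \ (j\ne k),\qquad
h_{\Sigma^*}=s_{r-1}.
$$

Its other $x$- and $h$-coordinates vanish. Note that $c_r=\bar c-\omega_r$.

Let $\mathcal W_k\supseteq\mathcal W$ keep only the condition $(u,y)\in\mathcal P$ and the two constraints of (8) indexed by $B_k$ and $\Sigma^*$. Put $f(w)=-\frac1n\sum_{z\in B_k}u_z$. For finite $\eta$, consider

$$
w_i=\operatorname{Proj}_{\mathcal W_k}(w_{i-1}-\eta\nabla f),\qquad i=1,\dots,M,
$$

with $M=1$ in cases 1 and 2.

Let $\nu_i,\zeta_i\ge0$ be the multipliers of the two constraints in step $i$. That step adds $\nu_i$ to $x_{B_k}$, subtracts $\zeta_i$ from each $x_B$ with $B\in\Sigma^*$, and adds $\gamma\zeta_i$ to $h_{\Sigma^*}$. It leaves the other coordinates of $x$ and $h$ unchanged.

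Write $\xi_i$ for $x_{B_k}$ after step $i$. If $\nu_i>0$, then $\xi_i=2y_{B_k}-1$; otherwise $\xi_i\le\xi_{i-1}$. Hence $\xi_i\le1$ throughout. Put $\Omega_i=\zeta_1+\dots+\zeta_i$ and

$$
\Omega(\xi)=\kappa^{-1}\big(\xi+(K-1)\bar c-1-\vartheta-\gamma s_{r-1}\big)_+ .
$$

Feasibility gives $\Omega_i\ge\Omega(\xi_i)$, with equality when $\zeta_i>0$. Therefore

$$
\Omega(\xi_i)\le\Omega_i\le\Omega(1)=\omega_r\qquad(i\ge1).
\tag{13}
$$

**Step 3: finite convergence.** Let $\epsilon=1-y_{B_k}$ at $w_i$, where $i\ge1$. The $(u,y)$-part of $w_i$ is within $2\epsilon$ of the vertex, and $0\le1-\xi_i\le2\epsilon$. By (13), the remaining coordinates have squared distance $\kappa(\omega_r-\Omega_i)^2\le4\epsilon^2$ from those of $w^\circ$. Hence $\|w_i-w^\circ\|\le4\epsilon$.

Every $B\ne B_k$ misses a token of $B_k$, so $f(w_i)-f(w^\circ)\ge\epsilon n^{-3/2}$. Since $w^\circ\in\mathcal W_k$, the projection inequality gives

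$$
\langle w_{i-1}-w_i,\ w_i-w^\circ\rangle\ge\eta\big(f(w_i)-f(w^\circ)\big)\ge\frac\eta{4n^{3/2}}\|w_i-w^\circ\|.
$$

Thus either $w_i=w^\circ$, or step $i$ reduces the distance to $w^\circ$ by at least $\eta/(4n^{3/2})$. It follows that $w_M=w^\circ$ once $\eta M\ge4n^{3/2}\|w_0-w^\circ\|$.

By (10), $\|w^\circ\|\le3$. So $\|w_0-w^\circ\|$ is at most $6$ in cases 1 and 3, and at most $6R$ in case 2. The step-size hypotheses therefore suffice.

**Step 4: the omitted constraints.** We check that $w_1,\dots,w_M\in\mathcal W$. In each of these points, the coordinate $x_{B_k}$ is at least the common value $\bar c-\Omega_i$ of the other $x_{B_j}$. In cases 1 and 2 this is the inequality $1\ge c_r$. In case 3 it holds because these coordinates start out equal. By (11) and (13), all $K$ coordinates are at least $c_r\ge\gamma s_r\ge\gamma h_{\Sigma^*}\ge0$.

Any $\Sigma\ne\Sigma^*$ misses one of the $B_j$. Its sum in (8) is thus at most $1+\vartheta+\gamma h_{\Sigma^*}-c_r\le1+\vartheta$, as required. Moreover,

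$$
\|w_i\|^2\le2+1+\frac{(1+2\vartheta)^2}{K-1}+1\le6 .
$$

For the constraints indexed by $B\ne B_k$, consider the permutations of $[d]$ that preserve $B_k$ and permute the other sets $B_j$. They preserve $w_0$, $f$ and $\mathcal W_k$, hence every $w_i$. For large $d$, every orbit of tokens other than $B_k$ has more than $n$ elements. So each $B\ne B_k$ is moved by one of these permutations. This gives $y_B\le\frac12$, and therefore $x_B\ge0\ge2y_B-1$.

The $w_i$ are thus also the projections onto $\mathcal W$. The $h$-part of $\hat{\mathcal L}_k$ is nonnegative and vanishes at every $w_i$; in case 3 its gradient vanishes too. Hence the $w_i$ are the actual proximal or gradient iterates. Averaging the points $w^\circ$ and updating the duals gives the inputs stated in Step 2 for round $r+1$. This closes the induction. The case $\eta=\infty$ follows by taking the limit in each round.

**Step 5: the risks.** On $\mathcal W$, the population mean of $-u_z$ is the constant $-\sqrt n/d$. Every model with $h=0$ is therefore a population minimizer. The final model has $h=s_R\mathbf e_{\Sigma^*}$ and empirical risk at most zero. A fresh token lies outside all $B_k$ with probability $1-o(1)$.

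So the gap and the excess risk are at least $s_R-o(1)$ in cases 1 and 2, and at least $s_R^2/2-o(1)$ in case 3. Conclude by (12), since $P=R$ in cases 1 and 3, and $P\ge R^2/2$ in case 2. ∎

## G. Proof of Theorem 6

**Upper bound.** Condition on the seeds. Write $W=\overline W^{(R)}$, $X_k=W_k^{(R)}$ and $V_k=W^{[k]}$. Then $V_k$ has the law of $W$ and is independent of $S_k$.

Fix a measurable subgradient of $\ell$. Let $\hat G_k$ be its average over $S_k$, and let $G$ be its population mean, which is the same for all clients. Convexity gives

$$
\hat{\mathcal L}_k(X_k)\ge\hat{\mathcal L}_k(V_k)+\langle\hat G_k(V_k),X_k-V_k\rangle .
$$

Take expectations, and use Lemma 3 and $\|X_k-V_k\|\le2C$:

$$
\mathbb E\hat{\mathcal L}_k(X_k)\ge\mathbb E\mathcal L(W)-6LC\sqrt{\frac\tau{NT}}+\mathbb E\langle G(V_k),X_k-V_k\rangle .
$$

Given the other clients' data, $V_k$ and $X_k$ are independent. The last term therefore equals $\langle G(W),\mathbb E_kX_k-W\rangle_2$. Since $W$ is the mean of the $X_k$, its average over $k$ is

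$$
-\frac1K\langle G(W),\delta(X)\rangle_2\ge-\frac LK\sqrt{KC^2+Q(X)},
$$

by Lemma 1.

Under Assumption 1, (4) gives $Q(X)\le(K-1)I_{R-1}\le2RC^2\sqrt K$. For FedADMM, non-expansiveness of $\operatorname{prox}_k$ and (7) give $Q(X)\le2\Phi_{R-1}\le8R^2C^2\sqrt K$. This proves (3).

When $\eta=\infty$, we have $\mathbb E\hat{\mathcal L}_k(X_k)\le\min_{\mathcal W}\mathcal L$. The excess risk is also always at most $2LC$.

**Lower bound.** We treat each term separately, on the event that all tokens are distinct.

For the first term, take the unit ball with coordinates $u_0,\dots,u_d$ and the loss $-u_z-u_0/\sqrt n$. Each local minimizer is unique and has $u_0=1/\sqrt2$. The excess risk is at least $(1-1/\sqrt2)/\sqrt n-o(1)$.

For the second term, take the domain $\mathcal P$ of Appendix F and the loss $-u_z+\big(\sum_{B\not\ni z}y_B^2\big)^{1/2}$. The unique local minimizer is the vertex of $B_k$. The aggregated model has population risk $K^{-1/2}-o(1)$, whereas uniform $y$ has risk $o(1)$.

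If $H\le\sqrt K$, the third term is at most the second. Otherwise $R\ge2$ and $\psi(H)=\min\{1,\sqrt H/K^{3/4}\}$, so Theorem 5 applies. ∎

## H. Proof of Theorem 7

**Upper bound.** Resample $S_k$, keeping the cohorts fixed. The distance between the two broadcasts grows by at most $2C/m$ when client $k$ participates, and does not grow otherwise. Its final expectation is at most $2CR/K$. By (6), the gap is $O(R/K)$, and it is trivially $O(1)$.

Next, condition on the seeds and on the earlier cohorts. Let $Y_j$ be the model that client $j$ would return in round $r$. Put $\widetilde W=\frac1K\sum_jY_j$ and $D_j=Y_j-\widetilde W$. The variance formula for sampling without replacement, applied to the quadratic form $I$, gives

$$
\mathbb E_{\rm cohort}\,I_r=I(\widetilde W)+\frac{K-m}{mK(K-1)}\sum_jI(D_j),\qquad
\sum_jI(D_j)\le KC^2+Q(D).
$$

Inequality (4) applies to $\widetilde W$. For $m\ge2$, its negative term absorbs the contribution of $Q(D)$, because $(K-m)/(mK)\le1-K^{-1/2}$. Hence

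$$
\mathbb E_{\rm cohort}\,I_r\le I_{r-1}+\frac{4C^2}{\sqrt K}+\frac{C^2}m .
$$

For $m=1$, the same bound follows from $I(Y_j)\le I_{r-1}+C^2$. Sum over $r$ and apply (6).

**Lower bound.** Use the algorithm of Appendix C, with a separate level $a_k$ and weight $\varepsilon_k$ for each client. The kernel is now $\exp(-\sum_k\varepsilon_k\mathbf 1\{s_k\ne s_k'\})$. Each round first caps every $a_k$ at $K^{-1/2}$, by a transfer that depends only on earlier cohorts. Each participation then adds $1/m$ to $a_k$.

Put $m'=\min\{m,\sqrt K\}$. The $j$-th participation increases $a_k^2+\varepsilon_k$ by at least $\min\{j,m/m'\}/m^2$. After $i$ participations,

$$
a_k^2+\varepsilon_k\ge\theta_i:=\frac{i\min\{i,m/m'\}}{2m^2}.
$$

Let $i=\max\{1,\lfloor(R-1)m/K\rfloor\}$. Call a client *good* if it participates at least $i$ times before round $R$, and let $U$ contain the tokens of the good clients. As in Appendix C, the last round can output $\alpha\mathbf e_U$, where $2\alpha^2=\min\{1,\theta_i\}$. With the loss $\|\Pi_zw\|$ of Appendix D, the expected gap is at least $\alpha\,\mathbb P(\text{good})-o(1)$.

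If $(R-1)m\ge K$, then $i\ge Rm/(4K)$. Also $\mathbb P(\text{good})\ge\frac12$, since the median of a binomial variable is at least the integer part of its mean. Otherwise $\alpha=1/(2m)$ and $\mathbb P(\text{good})\ge(R-1)m/(2K)$. Both cases give the claimed order. ∎
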